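# Instance-Dependent Positive and Unlabeled Learning with Scarce Labels: A Sharp $n^{2/3}$ Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper asks how many labeled positives are needed to learn a classifier jointly with its labeling bias. We work in the logistic model of Labeling Bias Estimation (LBE), with $n$ examples of which about $k\ll n$ are labeled. The model is identifiable, and the existing bounds suggest that $k\to\infty$ is enough. We prove that this suffices to locate the decision boundary, but that learning which side is positive is possible if and only if $k/n^{2/3}\to\infty$. Specifically, maximum likelihood reverses the two classes with probability $\Phi(-\sqrt{Jk^3/n^2})+o(1)$ for an explicit constant $J>0$, and a lower bound for all learners matches this expression. If the labeling probability is the $\kappa$-th power of a logistic function, the threshold becomes $n^{2/(\kappa+2)}$. Moreover, for Gaussian features, two Gaussian classes, or one fully supported feature, the likelihood has exactly two local maxima on large compact sets, one correct and one reversed. We determine which of them EM reaches from any start that beats the constant classifiers, and show that one reflected restart attains the optimal error.

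**Index Terms**—Instance-Dependent PU Learning, Labeling Bias, Rare Events, Sharp Threshold, EM Algorithm.

## 1 Introduction

Positive and Unlabeled (PU) learning trains a binary classifier when only some of the positive examples carry a label. It is most useful when labels are expensive, so the labeled set is often a tiny part of the training set.

Let $\mathbf x$ be the feature vector, $y\in\{0,1\}$ the hidden class, and $s\in\{0,1\}$ the indicator of being labeled. Negative examples are never labeled, so
$$\Pr(s=1\mid\mathbf x)=h(\mathbf x)\eta(\mathbf x),$$
where $h(\mathbf x)=\Pr(y=1\mid\mathbf x)$ and $\eta(\mathbf x)=\Pr(s=1\mid y=1,\mathbf x)$. The LBE method of Gong *et al.* [1] fits both factors by Expectation Maximization (EM), without knowing the class prior. Its linear version, LBE-LF, takes both factors to be logistic. With $k$ labeled examples among $n$, the generalization bound in [1] has order $1/\sqrt k+1/\sqrt{n-k}+1/\sqrt n$. Since the two factors are identifiable up to exchange [2], [3], one may expect a good classifier as soon as $k$ and $n-k$ are large.

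However, that bound concerns the prediction of $s$. For the prediction of $y$, we show that the expectation is false. When labels are scarce, every model has a *mirror*, which interchanges the two classes and explains the data almost equally well. The two can be separated only when $k\gg n^{2/3}$. Below this threshold, LBE-LF estimates the boundary at rate $1/\sqrt k$, and yet its expected test error tends to $1/2$. In other words, labeling a fraction $\varepsilon$ of the data calls for $n\gg\varepsilon^{-3}$ examples, although $n\gg\varepsilon^{-1}$ already locates the boundary.

In this paper, we compute the error of LBE through the whole transition (Theorem 4) and prove that it is optimal, including the constant (Theorem 5). We then analyze the likelihood globally and obtain the optimal estimator from two runs of EM (Theorem 7).

## 2 Related Work

The first related line of work studies the product of two logistic functions at a fixed labeling frequency. Identifiability up to exchange was proved by Shajarisales *et al.* [2] and Furmańczyk *et al.* [3], and was extended to more general supports by Tomo *et al.* [4]. Besides, [3] obtains a consistent sequence of local maximizers, and [5] bounds the excess cross-entropy for $s$. The "sign flip" in [4] comes from fitting an ordinary logistic regression to such data. In contrast, our reversal occurs in a correctly specified model and affects every learner. When $\eta$ is known, the classification risk bounds of [6] are governed by the effective number of labeled examples.

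The second line concerns rare events. Wang [7] showed that ordinary logistic regression converges at rate $1/\sqrt k$ when its intercept tends to $-\infty$. We adopt this scaling and its moment condition. The connection between imbalanced logistic regression and Poisson models is discussed in [8].

The closest works concern models with an exact reflection symmetry. Papadopoulos and Santos Silva [9] observed that the Poisson-logit model for underreported counts cannot distinguish two parameter vectors whose logit coefficients have opposite signs. Identity (4) below is theirs. Liu *et al.* [10] found the same label switching in a two-sample PU model and removed it by assuming a class prior below $1/2$. In those models no amount of data resolves the ambiguity. In LBE the symmetry is only approximate, which raises the question of how much data breaks it. To our knowledge, neither this threshold nor the convergence of EM to the resulting two modes has been determined before.

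## 3 The Studied Method

This section specifies the model (Section 3.1) and the learning procedure (Section 3.2).

### 3.1 Model with Scarce Labels

Let $\mathbf x=(1,\xi)$ with $\xi\in\mathbb R^d$, and let $\sigma(t)=1/(1+e^{-t})$. We observe $n$ independent pairs $(\mathbf x_i,s_i)$ from the model
$$h(\mathbf x)=\sigma(\theta_1^\top\mathbf x),\qquad \eta(\mathbf x)=\sigma(\theta_2^\top\mathbf x)^\kappa,\tag{1}$$
where $\kappa>0$ is known. The case $\kappa=1$ is LBE-LF. The two sampling strategies in the experiments of [1] use weights of this form with $\kappa=10$.

Given a deterministic sequence $k=k_n<n$, put $\varepsilon=k/n$ and $\delta=\varepsilon^{1/\kappa}$. We use the coordinates $\vartheta=(\alpha,\beta)$ defined by
$$\theta_1^\top\mathbf x=a,\qquad \theta_2^\top\mathbf x=b/\kappa+\log\delta,\qquad a=\alpha^\top\mathbf x,\qquad b=\beta^\top\mathbf x .$$
Then $\Pr(s=1\mid\mathbf x)$ equals
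$$q_\vartheta=\varepsilon\lambda_\vartheta\,(1+\delta e^{b/\kappa})^{-\kappa},\qquad \lambda_\vartheta=\sigma(a)e^b.\tag{2}$$
A star denotes evaluation at $\vartheta^*$. We assume the following throughout.

- **(A1)** The law $\mu$ of $\xi$ is fixed and has a density, and $\mathbb Ee^{t\|\mathbf x\|}<\infty$ for all $t$.
- **(A2)** $k\to\infty$ and $k/n\to0$. The true parameter $\vartheta_n=(\alpha_n,\beta_n)$ converges to $\vartheta^*$, where $a^*$ is nonconstant and $\mathbb E\lambda^*=1$.

The normalization $\mathbb E\lambda^*=1$ makes the number of labeled examples equal to $k(1+o_P(1))$.

The excess risk of a classifier $f$ with values in $\{0,1\}$ is
$$\mathcal E_\vartheta(f)=\mathbb E[(2h-1)_+-(2h-1)f].$$
At $\vartheta^*$, its largest value is $\Delta=\mathbb E|2h^*-1|$, and the Bayes error is $(1-\Delta)/2$. We say that $f$ *fails* if its excess risk under the true parameter exceeds $\Delta/3$.

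### 3.2 Parameter Learning

Up to a positive factor and an additive constant, the log-likelihood is
$$\ell_n(\vartheta)=\frac1k\sum_{i=1}^n\Big[s_i\log\frac{q_\vartheta(\mathbf x_i)}{\varepsilon}+(1-s_i)\log(1-q_\vartheta(\mathbf x_i))\Big].\tag{3}$$
Define the mirror map by $T(\alpha,\beta)=(-\alpha,\alpha+\beta)$. It is an involution, and in the original coordinates it reads $(\theta_1,\theta_2)\mapsto(-\theta_1,\theta_2+\theta_1/\kappa)$.

Write $\beta=(\beta_0,\beta')$, where $\beta_0$ is the intercept. Let $\Theta=\{\|\alpha\|\le M,\ \|\beta'\|\le M\}$, where $M$ is large enough that $\vartheta^*$ and $T\vartheta^*$ are interior points. The *LBE estimator* $\hat\vartheta$ is a maximizer of $\ell_n$ over $\Theta$, and is defined arbitrarily if there is none. Its classifier is $\hat f=\mathbb 1\{\hat\alpha^\top\mathbf x>0\}$. As $\beta_0$ is free, computing $\hat f$ requires no knowledge of $k$.

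By EM we mean the unconstrained iteration of [1] with exact M-steps. The E-step computes $\tilde y_i=\Pr(y_i=1\mid\mathbf x_i,s_i)$, and the M-step maximizes
$$\sum_i\big[\tilde y_i\log h_i+(1-\tilde y_i)\log(1-h_i)+\tilde y_is_i\log\eta_i+\tilde y_i(1-s_i)\log(1-\eta_i)\big].$$

**Algorithm 1** LBE with a reflected restart.

1. Run EM from the initial point, and call its limit $\vartheta^{(1)}$.
2. Run EM from $T\vartheta^{(1)}$, and call its limit $\vartheta^{(2)}$.
3. Return the limit with the larger likelihood.

## 4 Model Interpretation

In this section, we explain why orienting the classifier amounts to learning the sign of one small parameter. Since $\sigma(-a)e^a=\sigma(a)$, we have
$$\lambda_{T\vartheta}=\lambda_\vartheta.\tag{4}$$
Hence a model differs from its mirror only through the last factor of $q_\vartheta$ in (2). For $|\tau|\le\delta$, we join the two models by
$$q_{\vartheta,\tau}=\varepsilon\lambda_\vartheta D^{-\kappa},\qquad D=1+\frac{\delta+\tau}{2}e^{b/\kappa}+\frac{\delta-\tau}{2}e^{(a+b)/\kappa}.\tag{5}$$
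Then $q_{\vartheta,\delta}=q_\vartheta$ and $q_{\vartheta,-\delta}=q_{T\vartheta}$. At $\vartheta^*$, as $\delta\to0$, the derivatives of $\log q_{\vartheta,\tau}$ in $\vartheta$ and $\tau$ tend respectively to
$$\mathbf v=\big((1-h^*)\mathbf x,\ \mathbf x\big),\qquad g=\frac\kappa2\,e^{b^*/\kappa}\big(e^{a^*/\kappa}-1\big).$$
Define
$$J=\min_{\mathbf u}\mathbb E\big[\lambda^*(g-\mathbf u^\top\mathbf v)^2\big],\qquad \Gamma_n=Jk\delta^2=Jk\,(k/n)^{2/\kappa}.\tag{6}$$
These formulas lead to three observations.

1) The mirror replaces $h$ by $1-h$ and keeps the labeling probability small. It is therefore different from the exchange of $h$ and $\eta$. The condition $\eta<0.5$ of [1] does not exclude it, since for bounded features both models eventually satisfy that condition.

2) If the classes are Gaussian with identity covariance and means $\pm\mathbf m$, reweighting the negative class by $e^{2\mathbf m^\top\xi}$ produces exactly the positive class. An unbiased sample of one class thus looks like a biased sample of the other. Only the saturation of the labeling probability tells them apart.

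3) The information on $\tau$ that remains after fitting $\vartheta$ is about $kJ$, while $|\tau|=\delta$. This suggests a signal-to-noise ratio of $\sqrt{\Gamma_n}$, which Section 5 confirms.

## 5 Theoretical Analyses

In this section, we derive the error of LBE (Section 5.1), a matching lower bound (Section 5.2), and the convergence of EM (Section 5.3).

Let $\ell_n(\vartheta,\tau)$ be (3) with $q_{\vartheta,\tau}$ in place of $q_\vartheta$. With
$$\omega=\log\lambda_\vartheta-\kappa\log D-\log(1-q_{\vartheta,\tau}),\qquad F(t)=\log(1+\varepsilon e^t),$$
we have $\ell_n(\vartheta,\tau)=k^{-1}\sum_i[s_i\omega(\mathbf x_i)-F(\omega(\mathbf x_i))]$. Let $\omega^0$ be the expression for $\omega$ with $\varepsilon=\delta=0$. For each $\mathbf x$, it is smooth near $\tau=0$. Finally, put
$$\ell(\vartheta)=\mathbb E[\lambda^*\log\lambda_\vartheta-\lambda_\vartheta],\qquad \mathbf I=\mathbb E\big[\lambda^*(\mathbf v,g)(\mathbf v,g)^\top\big].$$

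We call an event *negligible* if its probability is $O(1/k)$, and is $O(e^{-ck})$ for some $c>0$ when the features are bounded. The next three lemmas are proved in Section 7.

**Lemma 1.** *The global maximizers of $\ell$ are exactly $\vartheta^*$ and $T\vartheta^*$. The matrix $\mathbf I$ is positive definite. In particular, $J>0$ and $\mathbf e^\top\mathbf I^{-1}\mathbf e=1/J$, where $\mathbf e$ is the last unit vector.*

**Lemma 2.** *Let $K$ be compact, and let $\partial$ denote a partial derivative in $(\vartheta,\tau)$, possibly of order zero. The following hold uniformly on $K\times[-\delta,\delta]$.*

*(i) We have $|\omega|\le C\|\mathbf x\|$. For orders up to three, $|\partial\omega|\le Ce^{C\|\mathbf x\|}$, and $\partial\omega(\vartheta,\tau)\to\partial\omega^0(\vartheta,0)$ for each $\mathbf x$.*

*(ii) For orders up to two and any $\gamma>0$, outside a negligible event, $\partial\ell_n(\vartheta,\tau)$ is within $\gamma$ of*
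$$m_\partial(\vartheta)=\mathbb E\big[\lambda^*\partial\omega^0-\partial e^{\omega^0}\big](\vartheta,0).$$
*The function $m_\partial$ is continuous, and equals $\partial\ell$ if $\partial$ does not involve $\tau$. At $\vartheta^*$, the second-order limits form the matrix $-\mathbf I$.*

**Lemma 3.** *For any neighborhood $B$ of $\vartheta^*$, outside a negligible event, $\ell_n$ attains its maximum on $\Theta$, and every maximizer lies in $B\cup TB$.*

### 5.1 Classification Error of LBE

Let $\Phi$ be the standard normal distribution function.

**Theorem 4.** *(Error of LBE) Under (A1) and (A2):*

*(a) $\min\{\|\hat\alpha-\alpha_n\|,\|\hat\alpha+\alpha_n\|\}=O_P(k^{-1/2})$.*

*(b) The failure probability and the expected excess risk satisfy*
$$\Pr(\hat f\text{ fails})=\Phi(-\sqrt{\Gamma_n})+o(1),\qquad \mathbb E\,\mathcal E_{\vartheta_n}(\hat f)=\Delta\,\Phi(-\sqrt{\Gamma_n})+o(1).$$

*(c) If the features are bounded and $\Gamma_n\to\infty$, then $\Pr(\hat f\text{ fails})=\exp(-(\tfrac12+o(1))\Gamma_n)$.*

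*Proof.* Fix a small $\gamma>0$. In this proof, $C$ depends only on $\mathbf I$. Choose a small closed ball $B$ centered at $\vartheta^*$ such that $B$ and $TB$ are disjoint subsets of $\Theta$. Since $\mu$ has a density, we may also arrange that, for large $n$, every classifier from $TB$ fails and no classifier from $B$ does.

If $B$ is small enough, Lemmas 1–3 give the following outside a negligible event. First, $\|\nabla^2\ell_n+\mathbf I\|\le\gamma$ on $B\times[-\delta,\delta]$. Second, each $\ell_n(\cdot,\tau)$ has a unique maximizer $\vartheta(\tau)$ on $B$, which is interior. Third, $\hat\vartheta$ is $\vartheta(\delta)$ or $T\vartheta(-\delta)$. Put $p(\tau)=\ell_n(\vartheta(\tau),\tau)$, which is smooth by the implicit function theorem. Then $\hat f$ fails if $p(\delta)<p(-\delta)$, and does not fail if $p(\delta)>p(-\delta)$.

The score at the truth is
$$G=\nabla\ell_n(\vartheta_n,\delta)=\frac1k\sum_i\big(s_i-q_{\vartheta_n}(\mathbf x_i)\big)\nabla\omega(\mathbf x_i).$$
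Integrating the Hessian along the segment from $(\vartheta_n,\delta)$ to $(\vartheta(\tau),\tau)$ yields
$$p'(\tau)\mathbf e=G-\bar{\mathbf I}\,\big(\vartheta(\tau)-\vartheta_n,\ \tau-\delta\big),\qquad\|\bar{\mathbf I}-\mathbf I\|\le\gamma.\tag{7}$$
Multiplying by $\mathbf e^\top\bar{\mathbf I}^{-1}$ and writing $Z=\mathbf e^\top\mathbf I^{-1}G$, we obtain
$$|p'(\tau)/J-(Z+\delta-\tau)|\le C\gamma(\|G\|+\delta).$$
Integration over $[-\delta,\delta]$ gives
$$\frac{p(\delta)-p(-\delta)}{2\delta J}=Z+\delta+R,\qquad|R|\le C\gamma(\|G\|+\delta).\tag{8}$$

By Lemma 2(i), $\sqrt k\,G$ is a sum of centered independent vectors whose total covariance tends to $\mathbf I$ and whose third absolute moments sum to $O(k^{-1/2})$. Lyapunov's theorem gives $\sqrt k\,G\Rightarrow N(0,\mathbf I)$, and hence $\sqrt k\,Z\Rightarrow N(0,1/J)$.

For (a), the $\vartheta$-rows of (7) give $\|\vartheta(\tau)-\vartheta_n\|\le C(\|G\|+\delta-\tau)$. This settles the case $\hat\vartheta=\vartheta(\delta)$. In the other case, (8) is nonpositive, which forces $\delta\le C\|G\|$. Therefore $\|T\hat\vartheta-\vartheta_n\|\le C\|G\|$.

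For (b), it suffices to treat subsequences along which $\Gamma_n\to\Gamma\in[0,\infty]$. Up to a negligible event, failure is implied by the first event below and implies the second:
$$\{Z+\delta<-C\gamma(\|G\|+\delta)\},\qquad\{Z+\delta\le C\gamma(\|G\|+\delta)\}.\tag{9}$$
Multiply by $\sqrt k$, let $n\to\infty$, and then let $\gamma\to0$. Both probabilities tend to $\Phi(-\sqrt\Gamma)$. By (a), the excess risk is $\Delta\mathbb 1\{\hat f\text{ fails}\}+o_P(1)$. As it is bounded, the formula for its expectation follows.

For (c), boundedness and Taylor expansion give, for each fixed $\mathbf t$,
$$\log\mathbb Ee^{k\delta\,\mathbf t^\top G}=n\log\mathbb Ee^{\delta(s-q_{\vartheta_n})\mathbf t^\top\nabla\omega}=k\delta^2\big(\tfrac12\mathbf t^\top\mathbf I\mathbf t+o(1)\big).$$
The limit is finite and differentiable everywhere. By the Gärtner–Ellis theorem [11, Theorem 2.3.6], $G/\delta$ satisfies a large deviation principle with speed $k\delta^2$ and rate function $\frac12\mathbf z^\top\mathbf I^{-1}\mathbf z$. The events (9) place $G/\delta$ in a fixed open set and a fixed closed set, respectively. As $\gamma\to0$, the infimum of the rate function over either set tends to its minimum on $\{\mathbf e^\top\mathbf I^{-1}\mathbf z\le-1\}$, which is $J/2$. Negligible events do not affect the exponent, because $k\delta^2=o(k)$. □

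Theorem 4 shows that LBE is consistent if and only if $k/n^{2/(\kappa+2)}\to\infty$. The threshold is $n^{2/3}$ for LBE-LF and $n^{1/6}$ for $\kappa=10$. Far below it, the expected test error tends to $(1-\Delta)/2+\Delta/2=1/2$. This happens even if the true labeling is unbiased, since $b^*$ may be constant.

### 5.2 Lower Bound for All Learners

The mirror preserves the span of the coordinates of $\mathbf v$ and changes $g$ to $-g$. Hence $T\vartheta^*$ satisfies (A2) with the same $J$ and $\Delta$, and Theorem 4 applies to both truths in the next statement.

**Theorem 5.** *(Optimality) There is a sequence $\vartheta_n'\to T\vartheta^*$ with the following property. Consider any learner, possibly randomized, which may know $\mu$, $k$, $\vartheta^*$ and $\vartheta'_n$. Averaged over the two truths $\vartheta^*$ and $\vartheta_n'$, its failure probability is at least $\Phi(-\sqrt{\Gamma_n})-o(1)$, and its expected excess risk is at least $\Delta\Phi(-\sqrt{\Gamma_n})-o(1)$. If $\Gamma_n\to\infty$, the averaged failure probability is at least $\exp(-(\frac12+o(1))\Gamma_n)$.*

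*Proof.* Let $\mathbf u$ attain the minimum in (6), and take $\vartheta_n'=T(\vartheta^*+2\delta\mathbf u)$. Uniformly in $f$, we have $\mathcal E_{\vartheta^*}(f)+\mathcal E_{\vartheta_n'}(f)=\Delta+o(1)$. So for large $n$, every classifier fails under at least one truth.

Let $\Lambda$ be the log-likelihood ratio of $\vartheta_n'$ to $\vartheta^*$, and take expectations under $\vartheta^*$. The two sample laws have common mass $H_n=\mathbb E\min(1,e^\Lambda)$. Thus the two failure probabilities sum to at least $H_n$, and the two expected excess risks sum to at least $(\Delta-o(1))H_n$.

Let $\omega$ and $\omega'$ correspond to $(\vartheta^*,\delta)$ and $(\vartheta^*+2\delta\mathbf u,-\delta)$. For $0<t<1$, the contribution $\Lambda_1$ of one observation satisfies
$$\begin{aligned}\log\mathbb E[e^{t\Lambda_1}\mid\mathbf x]&=F((1-t)\omega+t\omega')-(1-t)F(\omega)-tF(\omega')\\&=-\tfrac12t(1-t)F''(\tilde\omega)(\omega'-\omega)^2\end{aligned}$$
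for some $\tilde\omega$ between $\omega$ and $\omega'$. By Lemma 2(i), $F''(\tilde\omega)/\varepsilon\to\lambda^*$ and $(\omega'-\omega)/\delta\to2(\mathbf u^\top\mathbf v-g)$, and both quantities are bounded by $Ce^{C\|\mathbf x\|}$. Dominated convergence gives
$$\log\mathbb Ee^{t\Lambda}=-\big(2t(1-t)+o(1)\big)\Gamma_n.$$
Let $\tilde{\mathbb E}$ refer to the sample law tilted by $e^{\Lambda/2}$. Then, for $|t|<1/2$,
$$H_n=e^{-(1/2+o(1))\Gamma_n}\,\tilde{\mathbb E}e^{-|\Lambda|/2},\qquad\log\tilde{\mathbb E}e^{t\Lambda}=(2t^2+o(1))\Gamma_n.$$

Again we pass to subsequences. If $\Gamma_n\to\Gamma<\infty$, the tilted law of $\Lambda$ tends to $N(0,4\Gamma)$. Hence $\tilde{\mathbb E}e^{-|\Lambda|/2}\to2e^{\Gamma/2}\Phi(-\sqrt\Gamma)$, and $H_n\to2\Phi(-\sqrt\Gamma)$. If $\Gamma_n\to\infty$, Chernoff's inequality shows that $\Lambda/\Gamma_n\to0$ in tilted probability. Hence $\tilde{\mathbb E}e^{-|\Lambda|/2}=e^{-o(\Gamma_n)}$, and all claims follow. □

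The obstruction is a single bit of information. Suppose it is known that $\mathbb Eh^*<1/2$, as assumed in [10]. By Theorem 4(a), choosing the sign of $\hat\alpha$ with the smaller average fitted posterior is then consistent whenever $k\to\infty$. The threshold is thus the cost of having no information on the class prior.

### 5.3 Local Maxima and Convergence of EM

The estimator above maximizes a nonconcave function. To analyze its computation, we assume one of the following designs.

- **(D1)** $d=1$, and the support of $\mu$ is $\mathbb R$.
- **(D2)** $\mu$ is Gaussian.
- **(D3)** $\mu$ is a mixture of two Gaussians with a common covariance, and $h^*$ is the posterior probability of one component.

The synthetic features in [1] are of type (D3). Let $\ell_0$ be the supremum of $\ell$ over parameters with constant $a$, and define
$$U_\pm=\{\vartheta:\ \ell(\vartheta)>\ell_0,\ \ \pm\operatorname{Cov}(a,a^*)>0\}.$$
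By (4), $U_-=TU_+$. The following lemma is proved in Section 7.

**Lemma 6.** *Under any of (D1)–(D3):*

*(i) The only stationary points of $\ell$ with nonconstant $a$ are $\vartheta^*$ and $T\vartheta^*$.*

*(ii) At every other stationary point, the Hessian has a positive eigenvalue. Moreover, if $\operatorname{Cov}(\mathbf u^\top\mathbf x,a^*)\ne0$, then $\sup_\beta\ell(t\mathbf u,\beta)>\ell_0$ for all small $t\neq0$.*

*(iii) $\{\ell>\ell_0\}=U_+\cup U_-$, and $\{\ell\ge l\}$ is compact for every $l>\ell_0$.*

**Theorem 7.** *(Two modes and their basins) Assume one of (D1)–(D3). Let $K$ be a compact set with $\vartheta^*$ and $T\vartheta^*$ in its interior, and let $K_+\subset U_+$ be compact. There are random points $\hat\vartheta_+$ and $\hat\vartheta_-$, converging in probability to $\vartheta^*$ and $T\vartheta^*$, such that with probability $1-O(1/k)$:*

*(a) The local maxima of $\ell_n$ that lie in $K$ are exactly $\hat\vartheta_+$ and $\hat\vartheta_-$.*

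*(b) EM converges to $\hat\vartheta_+$ from every point of $K_+$, and to $\hat\vartheta_-$ from every point of $TK_+$.*

*(c) From every point of $K_+\cup TK_+$, Algorithm 1 returns a maximizer of $\ell_n$ over $\Theta$.*

*Proof.* Lemmas 1 and 6(ii) give $\vartheta^*\in U_+$. Take the ball $B$ in the proof of Theorem 4 inside $K\cap U_+$, and enlarge $K_+$ to contain it. Set $\hat\vartheta_+=\vartheta(\delta)$ and $\hat\vartheta_-=T\vartheta(-\delta)$. They converge as claimed by (7). By strict concavity, they are the only stationary points in $B$ and $TB$, respectively.

Remove the interiors of $B$ and $TB$ from $K$. By Lemma 6, on the remaining compact set, the larger of $\|\nabla\ell\|$ and the top eigenvalue of $\nabla^2\ell$ has a positive lower bound. Lemma 2 transfers this property to $\ell_n$, which proves (a).

For (b), we use the capture argument for minorization algorithms [12] and the standard stationarity argument for EM [13]. Choose $l$ with $\ell_0<l<\min_{K_+}\ell$. By Lemma 6, the set $W=\{\ell\ge l\}\cap U_+$ is compact, $\ell=l$ on its boundary, and $\vartheta^*$ is the only stationary point of $\ell$ in it. By Lemma 2, outside a negligible event, $\max_{\partial W}\ell_n<\min_{K_+}\ell_n$, and $\hat\vartheta_+$ is the only stationary point of $\ell_n$ in $W$.

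The M-step objective is concave. In particular, $\log(1-\sigma^\kappa)$ is concave, because $1-\sigma^\kappa$ is the survival function of the log-concave density $\kappa\sigma^\kappa(1-\sigma)$. After scaling and adding a constant, this objective becomes a jointly continuous function $S(\cdot\mid\vartheta)\le\ell_n$, with equality at the current iterate $\vartheta$.

Suppose that $\vartheta\in W$ and $\ell_n(\vartheta)\ge\min_{K_+}\ell_n$. The closed convex set $\{S(\cdot\mid\vartheta)\ge\ell_n(\vartheta)\}$ contains $\vartheta$ and misses $\partial W$, so it lies in $W$. Hence the M-step has a solution, all iterates $\vartheta^j$ stay in $W$, and $\ell_n(\vartheta^j)$ is nondecreasing. For any limit point $\bar\vartheta$ and any $\vartheta'$,
$$S(\vartheta'\mid\vartheta^j)\le\ell_n(\vartheta^{j+1})\le\ell_n(\bar\vartheta)=S(\bar\vartheta\mid\bar\vartheta).$$
Thus $\bar\vartheta$ maximizes $S(\cdot\mid\bar\vartheta)$, whose gradient at $\bar\vartheta$ is $\nabla\ell_n(\bar\vartheta)$. It follows that $\bar\vartheta=\hat\vartheta_+$. The same argument applies on $TW$.

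Finally, $T\hat\vartheta_+\in TK_+$ and $T\hat\vartheta_-\in K_+$. Algorithm 1 therefore finds both modes, and (c) follows from Lemma 3. □

Theorem 7 reveals that the mirror also affects optimization far above the statistical threshold. The map $T$ preserves volume, so the two regions $U_+$ and $U_-$ are equally large. Moreover, take $\alpha=t\mathbf u$ with $\mathbf u$ standard Gaussian, and let $\beta$ maximize $\ell(\alpha,\cdot)$. By Lemma 6(ii), this start belongs to $U_-$ with probability tending to $1/2$ as $t\to0$. The initialization $\theta_2=0$ of [1] is unbounded in our coordinates and is not covered by Theorem 7, although Theorem 5 applies to it.

## 6 Conclusion

In this paper, we determined how many labeled positives LBE needs when labels are scarce. The findings are three-fold:

- **Threshold.** LBE-LF locates the boundary once $k\to\infty$, but orients it only when $k\gg n^{2/3}$.
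- **Optimality.** Its reversal probability $\Phi(-\sqrt{Jk^3/n^2})$ matches a two-point lower bound for all learners.
- **Computability.** Under (D1)–(D3), EM has a correct basin and a reversed basin, and one reflected restart finds the better mode.

Our results are asymptotic, with the dimension and the limiting slopes fixed. They do not concern the experiments of [1], in which a large share of the positives is labeled. Growing dimension and heavy-tailed features are left for future work.

## 7 Appendix

This section proves the lemmas used above.

### 7.1 Proof of Lemma 1

With $r=\log(\lambda_\vartheta/\lambda^*)$, we have
$$\ell(\vartheta^*)-\ell(\vartheta)=\mathbb E[\lambda^*(e^r-r-1)]\ge0.\tag{10}$$
Since $\mu$ has a density and $r$ is analytic, equality holds only if $r\equiv0$. Now $1/\lambda_\vartheta=e^{-b}+e^{-a-b}$, and exponentials with distinct slopes are linearly independent. As $a^*$ is nonconstant, $r\equiv0$ means $\{b,a+b\}=\{b^*,a^*+b^*\}$, that is, $\vartheta\in\{\vartheta^*,T\vartheta^*\}$.

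A null vector of $\mathbf I$ gives an identity $L_1+(1-h^*)L_2+cg\equiv0$ with affine $L_1,L_2$. Multiplying by $1+e^{a^*}$ gives
$$(L_1+L_2)+L_1e^{a^*}+\tfrac{c\kappa}2\,e^{b^*/\kappa}(e^{a^*/\kappa}-1)(1+e^{a^*})\equiv0.$$
Restrict this to any line on which $a^*$ has slope $1$. In the last product, the smallest and largest exponential rates each occur once, and they differ by $1+1/\kappa>1$. One of them lies outside $\{0,1\}$. Exponentials with distinct rates are linearly independent over polynomials, so $c=0$, and then $L_1=L_2=0$. Finally, $J$ is the Schur complement of the $\vartheta$-block of $\mathbf I$. □

### 7.2 Proof of Lemma 2

We may take $K$ convex. We have $D\ge1$, and $q_{\vartheta,\tau}$ lies between $q_\vartheta\le\sigma(a)$ and $q_{T\vartheta}\le\sigma(-a)$. Hence $1-q_{\vartheta,\tau}\ge\sigma(-|a|)$. These two lower bounds control every denominator in the derivatives of $\omega$, which gives the bounds in (i). The convergence follows from joint smoothness in $(\vartheta,\tau,\varepsilon,\delta)$ near $\tau=\varepsilon=\delta=0$.

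The function $F(t)/\varepsilon$ and its first three derivatives are bounded by $e^t$ and converge to $e^t$. So the derivatives of the $i$-th summand of $k\ell_n$, up to order three, are bounded by $V_i=C(s_i+\varepsilon)e^{C\|\mathbf x_i\|}$. Both $\mathbb EV_i$ and $\mathbb EV_i^2$ are $O(\varepsilon)$.

At a fixed point $(\vartheta,0)$, the mean of $\partial\ell_n$ tends to $m_\partial(\vartheta)$ by dominated convergence, and its variance is $O(1/k)$. A deviation of fixed size is therefore negligible, by Chebyshev's inequality in general and by Bernstein's inequality for bounded features. For the same reason, $k^{-1}\sum_iV_i$ is bounded outside a negligible event. This sum controls the Lipschitz constant of $\partial\ell_n$, and $m_\partial$ is continuous by dominated convergence. A finite net of $K$ now gives uniformity.

At $(\vartheta^*,0)$ we have $e^{\omega^0}=\lambda^*$. The terms containing $\nabla^2\omega^0$ cancel, leaving $-\mathbf I$. □

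### 7.3 Proof of Lemma 3

For $\vartheta\in\Theta$, put $t=\min\{\beta_0,\log(1/\varepsilon)\}$. Using $\sigma(z)\ge e^z/2$ for $z\le0$, we get
$$2^{-\kappa-1}e^{t-2M\|\mathbf x\|}\le q_\vartheta/\varepsilon\le e^{t+M\|\mathbf x\|}.$$
Since $\log(1-q)\le-q$, it follows that $\ell_n(\vartheta)\le C_1t+C_2-C_3e^t$, where
$$C_1=\frac1k\sum_is_i,\qquad C_2=\frac Mk\sum_is_i\|\mathbf x_i\|,\qquad C_3=\frac{2^{-\kappa-1}}n\sum_i(1-s_i)e^{-2M\|\mathbf x_i\|}.$$
Outside a negligible event, these three quantities lie between fixed positive constants, and $\ell_n(\vartheta^*)\ge\ell(\vartheta^*)-1$. Then $\ell_n(\vartheta)\ge\ell_n(\vartheta^*)$ forces $|t|\le C$, so that $t=\beta_0$ for large $n$. The maximization thus reduces to a fixed compact set, where Lemmas 1 and 2 apply. □

### 7.4 Proof of Lemma 6

We first prove a one-dimensional statement by the sign-change method for Chebyshev systems [14]. We use two classical facts [15, Part V]. A nonzero sum $\sum_jP_j(z)e^{\rho_jz}$, with real polynomials $P_j$ and distinct real $\rho_j$, has at most $\sum_j(\deg P_j+1)-1$ real zeros counted with multiplicity. If the $P_j$ are constants, ordered by $\rho_j$, the number of real zeros is at most their number of sign changes.

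**Lemma 8.** *Let $A,A^*$ be affine functions on $\mathbb R$, with $A$ nonconstant. Let $\nu,\nu^*$ be probability measures with densities and finite means, such that $d\nu^*/d\nu=e^r$, where $r-\log\cosh A+\log\cosh A^*$ is affine. If both measures give the same integrals to $1$, $z$, $\tanh A$ and $z\tanh A$, then $r\equiv0$.*

*Proof.* As $\cosh$ is even, we may assume that the slopes of $A$ and $A^*$ are $\rho>0$ and $\rho^*\ge0$. Suppose $r\not\equiv0$. We claim that $r$ has at most three distinct zeros. Its second derivative $\rho^2\operatorname{sech}^2A-\rho^{*2}\operatorname{sech}^2A^*$ has the sign of
$$N=\rho\cosh A^*-\rho^*\cosh A.$$
If $\rho^*=0$, then $r$ is strictly convex. If $\rho^*=\rho$, then $N$ vanishes identically or has at most one zero. Rolle's theorem gives the claim in these cases.

Now let $0<\rho<\rho^*$. The four exponential terms of $N$ have signs $+,-,-,+$. Thus $N$ has at most two zeros and is positive near $\pm\infty$. If $r$ had four zeros, $r'$ would have zeros $z_1<z_2<z_3$, and both zeros of $r''$ would lie in $(z_1,z_3)$. Then $r''>0$ outside this interval, so $r'(-\infty)<0<r'(+\infty)$. This contradicts
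$$r'(+\infty)-r'(-\infty)=2(\rho-\rho^*)<0.$$
For $0<\rho^*<\rho$, apply the same argument to $-r$. The claim is proved.

Hence $r$ has $j\le3$ sign changes. Choose a nonzero combination $\psi$ of the first $j+1$ functions among $1,z,e^{2A},ze^{2A}$ that vanishes at these $j$ points. These zeros are simple, and $\psi$ has no others. After a change of sign, $\psi r>0$ outside a finite set, so
$$\int\frac{\psi}{1+e^{2A}}\,d(\nu^*-\nu)>0.$$
However, the integrand is a combination of the four test functions, which is a contradiction. □

We now prove Lemma 6. Put $A=a/2=w_0+\mathbf w^\top\xi$ and $c=b+a/2-\log2$, so that $\lambda_\vartheta=e^c/\cosh A$. Let $\nu=\lambda_\vartheta\mu$ and $\nu^*=\lambda^*\mu$. The stationarity equations are
$$\int\mathbf x\,d(\nu^*-\nu)=0,\qquad\int\mathbf x\tanh A\,d(\nu^*-\nu)=0.\tag{11}$$
In particular, $\nu$ is a probability measure at any stationary point.

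The claims are invariant under invertible affine changes of the features. Under (D2) and (D3), we may therefore assume that
$$d\mu\propto e^{-\|\xi\|^2/2}(\cosh A^*)^m\,d\xi,\tag{12}$$
with $m=0$ and $m=1$, respectively. In all three designs, $\operatorname{Cov}(a,a^*)$ has the sign of $\mathbf w^\top\mathbf w^*$. When $d=1$, we treat (D2) and (D3) as cases of (D1).

*Part (i).* Under (D1), apply Lemma 8 and then Lemma 1. Otherwise, rotate the features so that $A$ depends only on $\xi_1$ and $A^*=w_0^*+\rho_1\xi_1+\rho_2\xi_2$. The mixed derivatives of the log-densities of $(\xi_1,\xi_2)$ under $\nu^*$ and $\nu$ are respectively
$$(m-1)\rho_1\rho_2\operatorname{sech}^2A^*\qquad\text{and}\qquad m\rho_1\rho_2\operatorname{sech}^2A^*.$$

Suppose $\rho_1\rho_2\ne0$. Under one measure, $\xi_1$ and $\xi_2$ are independent. Under the other, the conditional laws of $\xi_2$ given $\xi_1$ have a strictly monotone likelihood ratio, so $\mathbb E[\xi_2\mid\xi_1]$ is strictly monotone. Since $\tanh A$ is strictly monotone in $\xi_1$, the covariance of $\xi_2$ and $\tanh A$ vanishes under exactly one of the two measures. This contradicts (11).

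Hence $\rho_1\rho_2=0$, and $\xi_1$ is independent of the other coordinates under both measures. Lemma 8, applied to the laws of $\xi_1$, shows that $\log\cosh A-\log\cosh(w_0^*+\rho_1\xi_1)$ is affine. This forces $\rho_1\ne0$, so $\rho_2=0$ and $\log(d\nu^*/d\nu)$ is affine. By (11), $\int\log(d\nu^*/d\nu)\,d(\nu^*-\nu)=0$, which implies $\nu=\nu^*$. Lemma 1 completes this part.

*Part (ii).* For constant $A$, the function $\log\lambda_\vartheta$ is an arbitrary affine function, and $\ell$ is strictly concave in it. By (10) and $e^r-r-1\ge|r|-1$, the value $\ell_0$ is attained. The maximizing $\nu$ is characterized by the first equation in (11), and it then satisfies the second one too.

At such a point, let $\phi=\mathbf u^\top\mathbf x$ have nonzero covariance with $a^*$. Consider the line $A_t=w_0+t\phi$, $c_t=c+t\phi\tanh w_0$. At $t=0$, the first two derivatives of $\log\lambda$ along it are $0$ and $-\phi^2\operatorname{sech}^2w_0$. Therefore
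$$\frac{d^2\ell}{dt^2}\Big|_{t=0}=\operatorname{sech}^2w_0\int\phi^2\,d(\nu-\nu^*).\tag{13}$$

Let $z$ be the coordinate along $\mathbf w^*$. By (11) and (12), any remaining coordinates are independent of $z$ and have the same Gaussian law under both measures. So (13) is a positive multiple of $\int z^2\,d(\nu-\nu^*)$.

The log-density ratio of the law of $z$ under $\nu^*$ to its law under $\nu$ is strictly concave. It changes sign twice, since otherwise an affine function of the same sign would contradict (11). It is thus positive exactly on an interval $(z_1,z_2)$, and
$$\int z^2\,d(\nu-\nu^*)=\int(z-z_1)(z-z_2)\,d(\nu-\nu^*)>0.$$
This proves the first claim, and the choice $w_0=0$ proves the second.

*Part (iii).* We first show that $\mathbf w^\top\mathbf w^*=0$ implies $\ell\le\ell_0$. This is clear if $\mathbf w=0$. Otherwise, let $z$ be the unit coordinate along $\mathbf w$. By (12), both $\nu$ and $\nu^*$ factor into a probability law for $z$ and a measure on the other coordinates. Under $\nu^*$, the law of $z$ is Gaussian with unit variance. Replacing the $z$-factor of $\nu$ by this Gaussian increases $\ell$ by a Kullback–Leibler divergence. The resulting measure has an affine log-density with respect to $\mu$, so its value is at most $\ell_0$.

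For compactness, suppose that $\ell(\vartheta^j)\ge l>\ell_0$ and $\|\vartheta^j\|\to\infty$. Write $\log\lambda_{\vartheta^j}=-\log(e^{u_j}+e^{v_j})$, with the affine functions $u_j=-b_j$ and $v_j=-a_j-b_j$. By (10), $\int|\log\lambda_{\vartheta^j}|\,d\nu^*$ is bounded, and hence so are $\int(u_j)_+\,d\nu^*$ and $\int(v_j)_+\,d\nu^*$.

Pass to a subsequence along which each of the two coefficient vectors either converges, or diverges with a limiting direction. Such a direction is a nonzero affine function that is nonpositive $\nu^*$-almost everywhere. Since $\nu^*$ has full support, it is a negative constant, and the corresponding sequence tends to $-\infty$ pointwise. At least one sequence diverges, so $\log\lambda_{\vartheta^j}$ tends pointwise either to $+\infty$ or to an affine function. Fatou's lemma in (10) gives $\limsup_j\ell(\vartheta^j)\le\ell_0$, which is a contradiction. □

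## References

[1] C. Gong, Q. Wang, T. Liu, B. Han, J. You, J. Yang, and D. Tao, "Instance-dependent positive and unlabeled learning with labeling bias estimation," *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 2022.

[2] N. Shajarisales, P. Spirtes, and K. Zhang, "Learning from positive and unlabeled data by identifying the annotation process," arXiv:2003.01067, 2020.

[3] K. Furmańczyk, J. Mielniczuk, W. Rejchel, and P. Teisseyre, "Double logistic regression approach to biased positive-unlabeled data," in *European Conference on Artificial Intelligence*, 2023.

[4] Y. Tomo, S. Eguchi, and D. Yoneoka, "Revisiting zero-inflated logistic regression: Sign flip under misspecification, existence of the maximum likelihood estimate, and identifiability with shared covariates," arXiv:2604.20322, 2026.

[5] W. Rejchel, P. Teisseyre, and J. Mielniczuk, "Joint empirical risk minimization for instance-dependent positive-unlabeled data," arXiv:2312.16557.

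[6] O. Coudray, C. Keribin, P. Massart, and P. Pamphile, "Risk bounds for PU learning under Selected At Random assumption," arXiv:2201.06277, 2022.

[7] H. Wang, "Logistic regression for massive data with rare events," in *International Conference on Machine Learning*, 2020.

[8] W. Fithian and T. Hastie, "Finite-sample equivalence in statistical models for presence-only data," *The Annals of Applied Statistics*, 2013.

[9] G. Papadopoulos and J. M. C. Santos Silva, "Identification issues in models for underreported counts," University of Essex, Department of Economics, Discussion Paper 657, 2008.

[10] S. Liu, C.-K. Yeh, X. Zhang, Q. Tian, and P. Li, "Positive and unlabeled data: Model, estimation, inference, and classification," arXiv:2407.09735, 2024.

[11] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed. Springer, 1998.

[12] M. W. Jacobson and J. A. Fessler, "An expanded theoretical treatment of iteration-dependent majorize-minimize algorithms," *IEEE Transactions on Image Processing*, 2007.

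[13] C. F. J. Wu, "On the convergence properties of the EM algorithm," *The Annals of Statistics*, 1983.

[14] S. Karlin and W. J. Studden, *Tchebycheff Systems: With Applications in Analysis and Statistics*. Interscience, 1966.

[15] G. Pólya and G. Szegő, *Problems and Theorems in Analysis II*. Springer, 1976.
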